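\documentclass{lmcs}
\usepackage{amsmath,amssymb,stmaryrd,hyperref}

\newcommand{\sat}[1]{\llbracket #1 \rrbracket}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\Lb}{\mathcal{L}}
\newcommand{\Ls}{\mathcal{L}^{*}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\Qp}{\mathbb{Q}_{\geq 0}}
\newcommand{\EU}[2]{\mathsf{E}(#1\,\mathsf{U}\,#2)}

\begin{document}

\title[Strong Completeness and Accumulated Bounds]{Strong Completeness and Accumulated Bounds in Weighted Transition Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hansen, Larsen, Mardare and Pedersen gave a weakly complete axiomatization of a modal logic that bounds the weights of single transitions in systems with non-negative real weights. We strengthen their theorem in two directions. We show that three infinitary rules, applied under arbitrarily many boxes, make their system strongly complete. We also extend the logic with fixed points that accumulate weights, and with comparisons between the resulting values. Greatest fixed points may recur only through the infimum modality, least fixed points only through the supremum modality, and each comparison is made up to a finite horizon. This suffices to bound the cheapest and the most expensive path that satisfies an until property. Although the extension lacks the finite model property, we give it a weakly complete finitary axiomatization, as well as a strongly complete infinitary one. Its satisfiability problem is \textsc{ExpTime}-complete. Without horizons, validity is $\Pi^1_1$-hard.
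\end{abstract}

\maketitle

\section{Introduction}

A weighted transition system (WTS) records how much of a resource each step of a computation consumes. Since such numbers are rarely known exactly, Hansen, Larsen, Mardare and Pedersen \cite{HLMP18} introduced a logic $\Lb$ that speaks only about their bounds. The formulae $L_r\varphi$ and $M_r\varphi$ say that there are transitions to $\varphi$, and that all of them have weight at least $r$ and at most $r$, respectively. The main theorem of \cite{HLMP18} is that a finitary axiomatization of $\Lb$ proves every valid formula.

That theorem has two limitations, both left open in \cite{HLMP18}. It does not cover reasoning from infinitely many assumptions, because $\Lb$ is not compact. It also does not cover the total cost of reaching a goal in an unbounded number of steps, because $\Lb$ has no recursion. In this paper we address both. Throughout, weights are non-negative reals and the set of atomic propositions is countable.

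Our main contribution is a finitary complete axiomatization of an extension $\Ls$ of $\Lb$ in which weights accumulate (Theorem~\ref{thm:complete}). The logic has numerical terms, with modalities $\LL$ and $\MM$ that add the weight of a transition and take the infimum or the supremum. It has greatest fixed points that recur through $\LL$ and least fixed points that recur through $\MM$. Two terms may be compared after truncation at a finite \emph{horizon}, which is no restriction when one of them is a finite constant. The logic expresses bounds on until properties, whether the cost of a path is the sum, the maximum or the minimum of its weights, and these are the readings proposed in \cite{HLMP18}. Apart from one decidable family of non-modal validities, the system consists of finitely many schemes and finitary rules.

The filtration argument of \cite{HLMP18} cannot give this result, since $\Ls$ does not have the finite model property. Our canonical model instead has real vectors as states. Its symmetries force every fixed point computed in it to be definable by a term, and this term serves as the invariant in an induction rule.

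Our second contribution is strong completeness, both for $\Lb$ and for $\Ls$ (Theorem~\ref{thm:strong}). For $\Lb$ we add three infinitary rules to the system of \cite{HLMP18}. Two of them were suggested there. We show that the third is needed, and that the rules must be available under unboundedly many boxes.

Finally, we show that satisfiability for $\Ls$ is \textsc{ExpTime}-complete, with numbers written in binary. We also show that horizons cannot be dropped: without them validity is $\Pi^1_1$-hard, so no effective finitary system is sound and complete.

\subsection*{Related Work.}
Our strong completeness proof uses a known method, in which countably many infinitary rules are closed under modal contexts. It is due to Goldblatt \cite{Gol93} and Segerberg \cite{Seg94}, and was applied to dynamic logic in \cite{RKV08}. Strong completeness with Archimedean rules is also known for weighted modal logic \cite{LM14} and Markovian logic \cite{KMP13}. What is specific to our setting is the choice of rules and the recovery of finite real weights from them.

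Larsen, Mardare and Xue \cite{LMX15} axiomatize an alternation-free weighted $\mu$-calculus with resource variables. It allows fixed points that we do not, but its proof system is infinitary. Manoorkar and Poiger \cite{MP26} recently proved weak completeness and decidability for a dynamic logic with discrete program costs, using filtration; see also \cite{RB26}. Our weights are real, and we bound their sums from both sides. Finitary axiomatizations with real-valued parameters are known for linear-time logics \cite{SRH02} and for logics of distance spaces \cite{WZ05,SWZ10}. We know of no earlier one for a branching-time logic of both the shortest and the longest accumulated real weights.

Our restriction on recursion is a numerical analogue of the continuous $\mu$-calculus, whose completeness was proved by Rooduijn and Venema \cite{RV21}. The fixed-point axioms are those of Kozen \cite{Koz83}, and reading an invariant off the canonical model is the idea of Kozen and Parikh \cite{KP81}. We use the regions of Alur and Dill \cite{AD94}, viewed as orbits in the manner of Boja\'nczyk and Lasota \cite{BL12}. Value functions that are piecewise a coordinate plus a constant appear in time-optimal control \cite{AM99}. The main new step is Lemma~\ref{lem:onestep}, which turns the consistency of a formula into a transition between real vectors.

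\section{Model}

We first recall the models of \cite{HLMP18}. Let $\mathcal{AP}$ be a countable set of atomic propositions.

\begin{defi}
A \emph{WTS} $\cM=(S,\to,\ell)$ consists of a non-empty set $S$, a relation ${\to}\subseteq S\times\mathbb{R}_{\geq0}\times S$, and a labeling $\ell:S\to2^{\mathcal{AP}}$. For $T\subseteq S$, let $\theta(s)(T)$ be the set of weights $w$ with $s\xrightarrow{w}t$ for some $t\in T$. Its infimum and supremum are $\theta^-(s)(T)$ and $\theta^+(s)(T)$, which are set to $-\infty$ and $\infty$, respectively, if it is empty. A \emph{bisimulation} is an equivalence relation under which related states have the same label, and the same values of $\theta^-$ and $\theta^+$ on every class.
\end{defi}

Accumulated weights will take values in the complete chain $V=\{-\infty\}\cup[0,\infty]$, where $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. Adding a real number leaves $\pm\infty$ unchanged. For a real $k\geq0$ we write $v|_k=\min(v,k)$ for the \emph{truncation} of $v$ at $k$. For $h:S\to V$ we define
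\[
(\LL h)(s)=\inf\{w+h(t)\mid s\xrightarrow{w}t\},\qquad
(\MM h)(s)=\sup\{w+h(t)\mid s\xrightarrow{w}t\}.
\]

\begin{lem}\label{lem:ops}
Let $\cM$ be a WTS.
\begin{enumerate}
\item $\LL$ preserves pointwise infima and $\MM$ preserves pointwise suprema. Both are monotone and commute with adding a real $r\geq0$.
\item $(\LL h)|_k=(\LL(h|_k))|_k$ and $(\MM h)|_k=(\MM(h|_k))|_k$.
\item If $h$ is constant on the classes of a bisimulation, then so are $\LL h$ and $\MM h$.
\end{enumerate}
\end{lem}
\begin{proof}
The map $v\mapsto w+v$ preserves all infima and suprema in $V$, which gives (1). Truncation preserves non-empty infima and suprema, and $(w+v)|_k=(w+v|_k)|_k$ because $w\geq0$. This gives (2). For (3), group the transitions from $s$ by the class $T$ of their target. The classes that occur are those with $\theta^-(s)(T)\neq-\infty$. Such a class contributes $\theta^-(s)(T)+h(T)$ to $\LL h$. It contributes $-\infty$ to $\MM h$ if $h(T)=-\infty$, and $\theta^+(s)(T)+h(T)$ otherwise.
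\end{proof}

\section{Logic}

The logic $\Lb$ of \cite{HLMP18} is generated from $\mathcal{AP}$ by $\neg$, $\land$, $L_r$ and $M_r$, where $r\in\Qp$. A state $s$ satisfies $L_r\varphi$ if $\theta^-(s)(\sat\varphi)\geq r$, and $M_r\varphi$ if $\theta^+(s)(\sat\varphi)\leq r$. We put
\[
\Diamond\varphi=L_0\varphi,\qquad
\Diamond_{<r}\varphi=\Diamond\varphi\land\neg L_r\varphi,\qquad
\Diamond_{>r}\varphi=\Diamond\varphi\land\neg M_r\varphi .
\]
These assert a transition to $\varphi$ whose weight is arbitrary, less than $r$, and greater than $r$, respectively. Their duals $\Box$, $\Box_{<r}$ and $\Box_{>r}$ are called \emph{boxes}. We now introduce the extended logic.

\begin{defi}
The formulae $\varphi$, terms $f$ and expressions $F,G$ of $\Ls$ are given by
\begin{align*}
\varphi&::=p\mid\neg\varphi\mid\varphi\land\varphi\mid f\leq_k f\\
f&::=c\mid[\varphi]\mid f+r\mid f\ominus_k r\mid f\sqcap f\mid f\sqcup f\mid\LL f\mid\MM f\mid\nu_i\vec F\mid\mu_i\vec G\\
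F&::=Z_j\mid f\mid F+r\mid F\sqcap F\mid F\sqcup F\mid[f\leq_k F]\mid\LL F\\
G&::=Z_j\mid f\mid G+r\mid G\sqcap G\mid G\sqcup G\mid[f<_k G]\mid\MM G
\end{align*}
where $p\in\mathcal{AP}$, $k,r\in\Qp$, $c\in\Qp\cup\{\pm\infty\}$, and $f<_kg$ abbreviates $\neg(g\leq_kf)$. The number $k$ is called a \emph{horizon}. A \emph{system} $\vec F$ or $\vec G$ is a tuple of $m$ expressions in the variables $Z_1,\dots,Z_m$, and $1\leq i\leq m$. The operators $\nu_i$ and $\mu_i$ bind all the variables of the system.
\end{defi}

Thus terms have no free variables. The maximal terms inside a system are its \emph{parameters}. When we speak of the subexpressions of a system, we do not look inside its parameters.

\begin{defi}
In a WTS, a term denotes a function $\sat f:S\to V$. Atomic propositions and Boolean connectives have their usual meaning, and
\[
\cM,s\models f\leq_kg\quad\text{iff}\quad\sat f(s)|_k\leq\sat g(s).
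\]
The term $[\varphi]$ is $\infty$ where $\varphi$ holds and $-\infty$ elsewhere. Constants and $+r$ have their usual meaning, $\sqcap$ and $\sqcup$ are minimum and maximum, and $f\ominus_kr$ denotes $\max(\sat f|_k-r,0)$. The operators $\LL$ and $\MM$ are those of Lemma~\ref{lem:ops}. A system denotes a monotone map on $(V^S)^m$. The term $\nu_i\vec F$ denotes the $i$-th component of its greatest fixed point, and $\mu_i\vec G$ that of its least fixed point.
\end{defi}

Note that $f\leq_kg$ and $f<_kg$ say that $f|_k\leq g|_k$ and $f|_k<g|_k$. Comparisons with a constant $r$ are exact: we write $r\leq f$ for $r\leq_rf$ and $f\leq r$ for $f\leq_{r+1}r$, and $f<r$ and $r<f$ for their negations. We regard $\Lb$ as a fragment of $\Ls$ by setting $\Box\varphi=(0\leq_0\LL[\varphi])$, $\Diamond\varphi=\neg\Box\neg\varphi$ and
\[
L_r\varphi=\Diamond\varphi\land\bigl(r\leq\LL(0\sqcup[\neg\varphi])\bigr),\qquad
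M_r\varphi=\Diamond\varphi\land\bigl(\MM(0\sqcap[\varphi])\leq r\bigr).
\]
We write $\Phi\models\varphi$ if every state of every WTS that satisfies $\Phi$ also satisfies $\varphi$.

The \emph{approximants} of a system are the tuples of terms given by $\vec F^0=(\infty,\dots,\infty)$ and $\vec F^{n+1}=\vec F(\vec F^n)$, or by $\vec G^0=(-\infty,\dots,-\infty)$ and $\vec G^{n+1}=\vec G(\vec G^n)$.

\begin{lem}\label{lem:approx}
In every WTS the following hold.
\begin{enumerate}
\item $\sat{\nu_i\vec F}=\inf_n\sat{F_i^n}$ and $\sat{\mu_i\vec G}=\sup_n\sat{G_i^n}$.
\item Suppose that no horizon in a system exceeds $k$. Then the value of any subexpression, truncated at $k$, is unchanged when the values of the variables and parameters are truncated at $k$.
\end{enumerate}
\end{lem}
\begin{proof}
Each construct in the grammar of $F$ preserves infima of decreasing sequences, and each construct in the grammar of $G$ preserves suprema of increasing sequences. For the modalities this is Lemma~\ref{lem:ops}(1), and for the comparisons it is the reason for using $\leq_k$ in $F$ and $<_k$ in $G$. This gives (1). Part (2) follows by induction from Lemma~\ref{lem:ops}(2).
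\end{proof}

\begin{exa}
Consider the finite paths from a state that end in $\psi$ and satisfy $\varphi$ before their last state. By Lemma~\ref{lem:approx}, the infimum and supremum of their total weights are
\begin{align*}
\mathrm{lo}(\varphi,\psi)&=\nu_1\bigl((0\sqcup[\neg\psi])\sqcap([\neg\varphi]\sqcup\LL Z_1)\bigr),\\
\mathrm{hi}(\varphi,\psi)&=\mu_1\bigl((0\sqcap[\psi])\sqcup([\varphi]\sqcap\MM Z_1)\bigr).
\end{align*}
Hence $\EU\varphi\psi=(0\leq\mathrm{hi}(\varphi,\psi))$ says that there is such a path, and $\Box^*\varphi=\neg\EU\top{\neg\varphi}$ says that $\varphi$ holds in all reachable states. Systems with several variables give the same bounds for the paths accepted by a finite automaton, with one variable for each state of the automaton.

We can also bound the largest weight on a path. The term
\[
\nu_1\bigl([\neg\psi]\sqcap([\neg\varphi]\sqcup[r\leq\LL(Z_1\sqcup0)])\bigr)
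\]
is $-\infty$ exactly when one of the paths above uses only weights below $r$. The formula $\EU\varphi{(\varphi\land\Diamond_{>r}\EU\varphi\psi)}$ says that one of them uses a weight above $r$. The smallest weight is treated dually.
\end{exa}

\begin{exa}
The formula $\Box^*(\LL\MM0<_1\MM0)$ has no finite model, since every reachable state must have a successor at which $\MM0$ is strictly smaller. It does have a model: take the states $n\geq1$, with transitions of weights $0$ and $1/n$ from $n$ to $n+1$.
\end{exa}

Despite the added expressive power, the logic still sees only the bounds on transitions.

\begin{thm}[Bisimulation invariance]
States related by a bisimulation satisfy the same formulae of $\Ls$ and give the same values to its terms.
\end{thm}
\begin{proof}
Use structural induction with Lemma~\ref{lem:ops}(3). For a fixed point, the claim passes from the parameters to the approximants, and then to the limit by Lemma~\ref{lem:approx}(1).
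\end{proof}

\section{Metatheory}

We first give a finitary system for $\Ls$ and prove it complete. We then add infinitary rules and prove strong completeness for both logics.

\subsection{Axiomatic System}

Terms of the forms $\LL f$, $\MM f$, $\nu_i\vec F$ and $\mu_i\vec G$ are called \emph{basic}, and all other constructs are \emph{non-modal}. An \emph{assignment} gives arbitrary truth values to the atomic propositions and arbitrary values in $V$ to the basic terms. It extends to all formulae and terms by the clauses for the non-modal constructs. A formula is \emph{elementary} if it is true under every assignment. This is decidable, since splitting into cases on truth values and infinite values leaves a question of quantifier-free linear arithmetic. Elementary formulae include the propositional tautologies, and play the role of the inequality axioms in \cite{FHM90}.

We write $\vdash\varphi$ if $\varphi$ is derivable in the system of Table~\ref{tab:axioms}, where $f=_kg$ abbreviates $(f\leq_kg)\land(g\leq_kf)$. A set is \emph{consistent} if no finite conjunction of its members has a derivable negation.

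\begin{table}
\centering
\begin{tabular}{ll}
\hline
(B0) & every elementary formula\\
(B1) & $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$\\
(B2) & $\Box(f\leq_kg)\to(\LL f\leq_k\LL g)\land(\MM f\leq_k\MM g)$\\
(B3) & $\LL f\sqcap\LL g\leq_k\LL(f\sqcap g)$ \quad and \quad $\MM(f\sqcup g)\leq_k\MM f\sqcup\MM g$\\
(B4) & $\LL(f+r)=_k(\LL f)+r$ \quad and \quad $\MM(f+r)=_k(\MM f)+r$\\
(B5) & $0\leq_k\LL0$ \quad and \quad $\MM(-\infty)\leq_k-\infty$\\
(B6) & $(\MM g<_k\LL f)\to\Box(g<_kf)$\\
(B7) & $(\MM g\leq_k\LL f)\land(\MM g<_k\infty)\to\Box(g\leq_kf)$\\
(B8) & $\nu_i\vec F\leq_kF_i(\nu\vec F)$ \quad and \quad $G_i(\mu\vec G)\leq_k\mu_i\vec G$\\
(MP) & from $\varphi$ and $\varphi\to\psi$ infer $\psi$\\
(N) & from $\varphi$ infer $\Box\varphi$\\
(I) & from $g_j\leq_kF_j(\vec g)$ for all $j$ infer $g_i\leq_k\nu_i\vec F$\\
(I$'$) & from $G_j(\vec g)\leq_kg_j$ for all $j$ infer $\mu_i\vec G\leq_kg_i$\\
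\hline
\end{tabular}
\caption{The finitary system for $\Ls$. Here $\nu\vec F$ and $\mu\vec G$ are the tuples of all $\nu_j\vec F$ and all $\mu_j\vec G$. In (I) and (I$'$), no horizon in the system may exceed $k$.}
\label{tab:axioms}
\end{table}

Axioms B6 and B7 are the only links between the two modalities. They say that the weight of a transition can be cancelled from both sides of an inequality.

\begin{thm}[Soundness]\label{thm:sound}
If $\vdash\varphi$, then $\models\varphi$.
\end{thm}
\begin{proof}
Every state induces an assignment, which gives B0. Axioms B2--B5 follow from Lemma~\ref{lem:ops} and the non-negativity of weights, and B1, B8, MP and N are clear.

For B6 and B7, let $s\xrightarrow{w}t$. Then $w+\sat g(t)\leq\sat{\MM g}(s)$ and $\sat{\LL f}(s)\leq w+\sat f(t)$. Both antecedents give $\sat{\MM g}(s)<k$, so $\sat g(t)<k$. They also give $\sat{\MM g}(s)<\sat{\LL f}(s)$ and $\sat{\MM g}(s)\leq\sat{\LL f}(s)$, respectively, and we cancel $w$.

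If the premises of I are valid, then Lemma~\ref{lem:approx}(2) and monotonicity give $\sat{g_j}|_k\leq\sat{F_j^n}|_k$ for all $j$, by induction on $n$. The conclusion follows by Lemma~\ref{lem:approx}(1). Rule I$'$ is dual.
\end{proof}

\subsection{Canonical Model and Completeness}\label{sec:complete}

Fix a formula $\rho$. Multiplying all numbers in all formulae by the same positive rational preserves derivability. It also preserves satisfiability, as we may multiply the weights too. We therefore assume that all finite numbers in $\rho$ are integers. We use the following notation.
\begin{itemize}
\item $K\geq1$ is an integer that is at least every horizon in $\rho$, and $V_K=\{-\infty\}\cup[0,K]$.
\item $P$ is the set of atomic propositions in $\rho$.
\item $\cB$ is the finite set consisting of the basic terms in $\rho$ and the following terms. For each system $\vec F$ in $\rho$, it contains all $\nu_j\vec F$, and $\LL E(\nu\vec F)$ for each subexpression $\LL E$. For each system $\vec G$ in $\rho$, it contains all $\mu_j\vec G$, and $\MM E(\mu\vec G)$ for each subexpression $\MM E$.
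\item A formula or term is \emph{simple} if it is built from $P$ and $\cB$ by non-modal constructs, where all finite numbers are integers and all horizons are at most $K$.
\end{itemize}
Thus $\rho$ is simple, and $f$ is simple whenever $\LL f\in\cB$ or $\MM f\in\cB$.

A \emph{point} $x$ gives truth values to $P$ and values in $V_K$ to $\cB$. Treating it as an assignment, we write $x\Vdash\varphi$ if the simple formula $\varphi$ is true, and $x(f)$ for the value of the simple term $f$ \emph{truncated at $K$}. Truncating an arbitrary assignment at $K$ yields a point. By structural induction, this changes neither the truth of simple formulae nor the truncated values of simple terms.

Let $\fG$ be the group of increasing bijections $\sigma$ of $\mathbb R$ with $\sigma(t+1)=\sigma(t)+1$, extended to fix $\pm\infty$. Let $\fG_0$ consist of those that fix $0$, and hence all integers. The group $\fG_0$ acts on points through their values, and for simple $f$ and $\varphi$ we have
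\[
(\pi x)(f)=\pi(x(f)),\qquad \pi x\Vdash\varphi\ \text{ iff }\ x\Vdash\varphi .
\]
We call the orbits \emph{regions}. By linear interpolation, the region of $x$ is determined by the truth values on $P$, the terms of $\cB$ with value $-\infty$, the integer parts of the other values, and the order (including ties) of their fractional parts and $0$. These data are expressed by comparing, at horizon $K$, the terms $b\in\cB$ with integers and with terms $b'+n$ for $b'\in\cB$. So there are finitely many regions, and each region $A$ is defined by a simple formula $\chi_A$.

Let $X$ be the union of the regions $A$ for which $\chi_A$ is consistent. A point \emph{represents} a maximal consistent set $\Gamma$ if $\chi_A\in\Gamma$ for its region $A$.

\begin{lem}\label{lem:simple}
Every maximal consistent set is represented by a point of $X$. A simple formula is derivable if and only if it is true at every point of $X$.
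\end{lem}
\begin{proof}
The formula $\bigvee_A\chi_A$ is elementary. For simple $\varphi$, either $\chi_A\to\varphi$ or $\chi_A\to\neg\varphi$ is elementary, according to the truth value of $\varphi$ on $A$. Both claims follow.
\end{proof}

In particular, $X$ is non-empty by soundness. For any non-empty union of regions $Y$, we define a WTS $\cM_Y$ with state space $Y$. A point is labeled by the propositions it makes true. For $w\geq0$ we put $x\xrightarrow{w}y$ if and only if
\begin{equation}\label{eq:edge}
x(\LL f)\leq w+y(f)\quad\text{and}\quad(w+y(g))|_K\leq x(\MM g)
\qquad\text{for all }\LL f,\MM g\in\cB .
\end{equation}
For $h:Y\to V_K$, let $\LL_Yh$ and $\MM_Yh$ be $\LL h$ and $\MM h$, computed in $\cM_Y$ and truncated at $K$. We identify a simple term $f$ with the function $y\mapsto y(f)$ that it \emph{defines}. We call $h$ \emph{equivariant} if $h(\pi y)=\pi(h(y))$ for all $\pi\in\fG_0$ and $y\in Y$.

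\begin{lem}\label{lem:definable}
A function $Y\to V_K$ is equivariant if and only if it is defined by a simple term. Equivariant functions are closed under $\LL_Y$, $\MM_Y$ and non-empty pointwise infima and suprema.
\end{lem}
\begin{proof}
We have already seen that simple terms are equivariant. Let $h$ be equivariant, and let $x$ lie in a region $A\subseteq Y$. Let $D$ be the set of reals that differ by an integer from $0$ or from some finite $x(b)$, $b\in\cB$. Any real outside the discrete set $D$ is moved by some $\pi\in\fG_0$ that fixes $D$ pointwise, and such a $\pi$ fixes $x$. Hence $h(x)\in D\cup\{-\infty\}$. So $h(x)=x(f_A)$, where $f_A$ is one of $-\infty$, $n$, $b+n$ and $b\ominus_Kn$, for some $b\in\cB$ and some integer $0\leq n\leq K$. By equivariance, $h$ and $f_A$ agree on all of $A$. Thus $\bigsqcup_{A\subseteq Y}([\chi_A]\sqcap f_A)$ defines $h$.

Each $\pi\in\fG_0$ is an order automorphism of $V$ that fixes $K$, which settles infima and suprema. Now let $x\xrightarrow{w}y$ and put $\pi'(t)=\pi(w+t)-\pi(w)$. Then $\pi'\in\fG_0$, and every equivariant $h$ satisfies
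\[
\pi(w)+h(\pi'y)=\pi(w+h(y)).
\]
Applying this to the terms in \eqref{eq:edge} shows that $\pi x\xrightarrow{\pi(w)}\pi'y$. So $\pi$ maps the set $\{w+h(y)\mid x\xrightarrow{w}y\}$ into the corresponding set for $\pi x$. The same argument for $\pi^{-1}$ shows that it maps it onto that set. Hence $\LL_Yh$ and $\MM_Yh$ are equivariant.
\end{proof}

To construct transitions, we have to move a point within its region until it meets given real bounds. The next lemma says that the bounds can be checked two at a time.

\begin{lem}\label{lem:interp}
Let $(u_i,\alpha_i)_{i\in I}$ and $(v_j,\beta_j)_{j\in J}$ be finite families of pairs of reals, with $I\neq\emptyset$. Suppose that for all $i\in I$, $j\in J$ and $n\in\mathbb Z$,
\[
\beta_j\leq\alpha_i+n\implies v_j\leq u_i+n,\qquad
\beta_j<\alpha_i+n\implies v_j<u_i+n .
\]
Then some $\sigma\in\fG$ satisfies $\alpha_i\leq\sigma(u_i)$ and $\sigma(v_j)\leq\beta_j$ for all $i$ and $j$.
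\end{lem}
\begin{proof}
For $m\geq1$ put $\lambda_m(t)=\lfloor t\rfloor+(t-\lfloor t\rfloor)^m$ and $\sigma_m(t)=\max_i(\alpha_i+\lambda_m(t-u_i))$. The function $\sigma_m$ is continuous, strictly increasing and commutes with adding $1$, so it lies in $\fG$. Clearly $\sigma_m(u_i)\geq\alpha_i$.

Fix $i$ and $j$, and let $n=\lfloor v_j-u_i\rfloor$. If $v_j=u_i+n$, then the second implication gives $\alpha_i+\lambda_m(v_j-u_i)=\alpha_i+n\leq\beta_j$. Otherwise the first implication gives $\alpha_i+n<\beta_j$, while $\lambda_m(v_j-u_i)$ tends to $n$ as $m$ grows. So $\sigma_m(v_j)\leq\beta_j$ for all $j$ once $m$ is large enough.
\end{proof}

We can now show that one-step inequalities that hold in $\cM_X$ are derivable. It is important that $\LL h$ and $\MM h$ below need not belong to $\cB$.

\begin{lem}[One-step lemma]\label{lem:onestep}
Let $e$ and $h$ be simple terms. If $e\leq\LL_Xh$ on $X$, then $\vdash e\leq_K\LL h$. If $\MM_Xh\leq e$ on $X$, then $\vdash\MM h\leq_Ke$.
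\end{lem}
\begin{proof}
Let $\Gamma$ be a maximal consistent set, represented by $x\in X$. It suffices to show that $(\LL h<_Ke)\in\Gamma$ implies $(\LL_Xh)(x)<x(e)$, and that $(e<_K\MM h)\in\Gamma$ implies $x(e)<(\MM_Xh)(x)$.

\emph{Notation.} Write $f\leq_\Gamma g$ if $(f\leq_kg)\in\Gamma$ for all $k$. Write $f<_\Gamma g$ if $g\leq_\Gamma f$ fails, that is, if $(f<_kg)\in\Gamma$ for all large $k$. By B0, $\leq_\Gamma$ is a total preorder with least element $-\infty$, in which $\sqcap$ and $\sqcup$ are minimum and maximum, and adding $r$ preserves both $\leq_\Gamma$ and $<_\Gamma$. Put $\bar f=f\sqcap K$. For simple $f,g$ and $m,n\in\mathbb N$ we have
\begin{equation}\label{eq:rep}
\bar f+m\leq_\Gamma\bar g+n\quad\text{iff}\quad x(f)+m\leq x(g)+n .
\end{equation}
Indeed, the truth of the right side depends only on the region $A$ of $x$, so $\chi_A$ decides the left side by B0. The same notation and facts apply to any other maximal consistent set and its representative.

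A \emph{successor} of $\Gamma$ is a maximal consistent set $\Delta\supseteq\{\psi\mid\Box\psi\in\Gamma\}$. By B1 and N, if $\Box\psi\notin\Gamma$ then some successor omits $\psi$. So B2 gives (S1) below, and B6 and B7 give (S2).
\begin{itemize}
\item[(S1)] If $\LL f<_\Gamma\LL g$ or $\MM f<_\Gamma\MM g$, then $f<_\Delta g$ for some successor $\Delta$.
\item[(S2)] Let $\Delta$ be any successor. If $\MM g<_\Gamma\LL f$, then $g<_\Delta f$. If $\MM g\leq_\Gamma\LL f$ and $\MM g<_\Gamma\infty$, then $g\leq_\Delta f$.
\end{itemize}
By B0, N and B2, we also have $\LL\bar f\leq_\Gamma\LL f$ and $\MM\bar f\leq_\Gamma\MM f$, and the formulae $\LL f\leq_K\LL\bar f$ and $\MM f\leq_K\MM\bar f$ are derivable.

Let $(a_i,f_i)_{i\in I}$ list the pair $(0,0)$ and the pairs $(\LL f,f)$ with $\LL f\in\cB$ and $x(\LL f)\neq-\infty$. Let $(b_j,g_j)_{j\in J}$ list the pairs $(\MM g,g)$ with $\MM g\in\cB$ and $x(\MM g)<K$. The preceding facts and B5 give
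\begin{equation}\label{eq:pairs}
\bar a_i\leq_\Gamma\LL\bar f_i\quad\text{and}\quad\MM\bar g_j\leq_\Gamma\bar b_j .
\end{equation}

\emph{Step 1: successors yield transitions.} Let $\Delta$ be a successor, represented by $y\in X$. By B5 and \eqref{eq:pairs} we have $\MM(-\infty)<_\Gamma\LL\bar f_i$, so $y(f_i)$ is finite by (S2) and \eqref{eq:rep}. Let $J'=\{j\in J\mid y(g_j)\neq-\infty\}$. For $j\in J'$ the value $x(b_j)$ is finite, since otherwise $\MM\bar g_j<_\Gamma\LL0$ and hence $\bar g_j<_\Delta0$.

Suppose that $x(b_j)+m\leq x(a_i)+n$, where $m,n\in\mathbb N$. By B4, \eqref{eq:rep} and \eqref{eq:pairs},
\[
\MM(\bar g_j+m)\leq_\Gamma\bar b_j+m\leq_\Gamma\bar a_i+n\leq_\Gamma\LL(\bar f_i+n).
\]
Since $\bar b_j+m<_\Gamma\infty$, (S2) and \eqref{eq:rep} give $y(g_j)+m\leq y(f_i)+n$. In the same way, a strict premise gives a strict conclusion. Thus the two families
\begin{equation}\label{eq:families}
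\bigl(y(f_i),x(a_i)\bigr)_{i\in I}\quad\text{and}\quad\bigl(y(g_j),x(b_j)\bigr)_{j\in J'}
\end{equation}
satisfy the hypothesis of Lemma~\ref{lem:interp}. Let $\sigma$ be any map as in its conclusion. Put $w=\sigma(0)$, which is non-negative because of the pair $(0,0)$. Then $\sigma-w\in\fG_0$, so $y'=(\sigma-w)y$ lies in $X$, and $w+y'(f)=\sigma(y(f))$ for every simple $f$. The conditions in \eqref{eq:edge} that are not covered by \eqref{eq:families} hold trivially, because $x(\LL f)=-\infty$, $x(\MM g)=K$ or $y'(g)=-\infty$. Hence $x\xrightarrow{w}y'$.

\emph{Step 2: the lower bound.} Suppose $(\LL h<_Ke)\in\Gamma$. Then $\LL\bar h<_\Gamma\bar e$, so $x(e)$ is finite. Let $n_i\geq0$ be the least integer with $x(e)+K\leq x(a_i)+n_i$, and let $f^*=\bigsqcap_{i\in I}(\bar f_i+n_i)$. By B3, B4, \eqref{eq:rep} and \eqref{eq:pairs},
\[
\LL(\bar h+K)<_\Gamma\bar e+K\leq_\Gamma\LL f^* .
\]
By (S1) there is a successor whose representative $y$ satisfies $y(h)+K<y(f_i)+n_i$ for all $i$. By the minimality of $n_i$, for every $n\in\mathbb Z$,
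\[
x(e)\leq x(a_i)+n\implies y(h)<y(f_i)+n .
\]
If $y(h)$ is finite, add the pair $(y(h),x(e)-\varepsilon)$ to the second family in \eqref{eq:families}. Here $\varepsilon>0$ is so small that $x(e)-\varepsilon\leq x(a_i)+n$ always implies $x(e)\leq x(a_i)+n$. The hypothesis of Lemma~\ref{lem:interp} is then preserved. Whether or not $y(h)$ is finite, Step~1 gives $x\xrightarrow{w}y'$ with $w+y'(h)=\sigma(y(h))<x(e)$. Thus $(\LL_Xh)(x)<x(e)$.

\emph{Step 3: the upper bound.} Suppose $(e<_K\MM h)\in\Gamma$. Then $x(e)<K$ and $\bar e<_\Gamma\MM\bar h$. Let $J''$ be empty if $x(e)=-\infty$, and $\{j\in J\mid x(b_j)\neq-\infty\}$ otherwise. For $j\in J''$, let $n_j\geq0$ be the greatest integer with $x(b_j)+n_j\leq x(e)+K$. Let $g^*=-\infty\sqcup\bigsqcup_{j\in J''}(\bar g_j+n_j)$. By B3--B5, \eqref{eq:rep} and \eqref{eq:pairs},
\[
\MM g^*\leq_\Gamma\bar e+K<_\Gamma\MM(\bar h+K).
\]
By (S1) there is a successor whose representative $y$ has $y(h)$ finite and $y(g_j)+n_j<y(h)+K$ for all $j\in J''$. If $x(e)=-\infty$, the transition from Step~1 already satisfies $x(e)<w+y'(h)$. Otherwise $J'\subseteq J''$, and by the maximality of $n_j$, for every $j\in J'$ and $n\in\mathbb Z$,
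\[
x(b_j)\leq x(e)+n\implies y(g_j)<y(h)+n .
\]
As in Step~2, for small $\varepsilon>0$ we may add $(y(h),x(e)+\varepsilon)$ to the first family in \eqref{eq:families}. This again gives $x\xrightarrow{w}y'$ with $x(e)<w+y'(h)$. Since $x(e)<K$, we conclude that $x(e)<(\MM_Xh)(x)$.
\end{proof}

We next compare the value that a point assigns to a basic term with the value computed from the transitions. Let $E$ be a subexpression of a system in $\rho$, and let $\vec h$ be a tuple of functions $Y\to V_K$. We write $E_Y(\vec h)$ for the value of $E$ in $\cM_Y$, truncated at $K$, when the variables are interpreted by $\vec h$ and each parameter by the function it defines. For $b\in\cB$, define $b^Y:Y\to V_K$ by
\begin{align*}
(\LL f)^Y&=\LL_Yf, & (\nu\vec F)^Y&=\inf_n(\vec F_Y)^n(K,\dots,K),\\
(\MM f)^Y&=\MM_Yf, & (\mu\vec G)^Y&=\sup_n(\vec G_Y)^n(-\infty,\dots,-\infty).
\end{align*}
These functions are equivariant by Lemma~\ref{lem:definable}. By Lemma~\ref{lem:approx}, the tuples on the right are fixed points of $\vec F_Y$ and $\vec G_Y$. We call $Y$ \emph{coherent} if $b^Y(y)=y(b)$ for all $b\in\cB$ and $y\in Y$.

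\begin{lem}\label{lem:coherent}
If $Y$ is coherent and $y\in Y$, then $\cM_Y,y\models\rho$ if and only if $y\Vdash\rho$.
\end{lem}
\begin{proof}
We show by induction on the formulae $\varphi$ and terms $f$ in $\rho$ that $\cM_Y,y\models\varphi$ iff $y\Vdash\varphi$, and that $\sat f(y)|_K=y(f)$. The non-modal cases hold because no horizon exceeds $K$. For a basic term $b$, the induction hypothesis with Lemma~\ref{lem:ops}(2) or Lemma~\ref{lem:approx} gives $\sat b|_K=b^Y$, and coherence applies.
\end{proof}

Half of coherence is easy. Let $Y_0$ be the set of points that satisfy B8 at horizon $K$ for every system in $\rho$. These instances of B8 are simple, so $Y_0$ is a union of regions, and $X\subseteq Y_0$ by Lemma~\ref{lem:simple}.

\begin{lem}\label{lem:half}
Let $Y\subseteq Y_0$ be a union of regions, $y\in Y$ and $b\in\cB$. Then $y(b)\leq b^Y(y)$ if $b$ has the form $\LL f$ or $\nu_i\vec F$, and $b^Y(y)\leq y(b)$ otherwise.
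\end{lem}
\begin{proof}
For $\LL f$ and $\MM f$ this is \eqref{eq:edge}. Let $\vec d$ be the tuple of functions defined by $\nu\vec F$. By induction on the subexpressions $E$ of $\vec F$, we have $y(E(\nu\vec F))\leq E_Y(\vec d)(y)$ for all $y\in Y$. The step from $E$ to $\LL E$ uses \eqref{eq:edge} for the term $\LL E(\nu\vec F)\in\cB$, and the other steps use only monotonicity. Since $Y\subseteq Y_0$, we obtain $\vec d\leq\vec F_Y(\vec d)$. So $\vec d$ lies below every iterate $(\vec F_Y)^n(K,\dots,K)$. Reversing the inequalities gives the claim for $\mu_i\vec G$.
\end{proof}

The other half is where the induction rules are used.

\begin{lem}[Truth lemma]\label{lem:truth}
The set $X$ is coherent.
\end{lem}
\begin{proof}
For $\LL f\in\cB$, choose by Lemma~\ref{lem:definable} a simple term $e$ that defines $\LL_Xf$. By Lemma~\ref{lem:onestep}, $\vdash e\leq_K\LL f$. This formula is simple, so it holds throughout $X$. Together with Lemma~\ref{lem:half}, this gives $(\LL f)^X(x)=x(\LL f)$. The case $\MM f$ is symmetric.

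For a system $\vec F$, let $\vec\delta=(\nu\vec F)^X$. Choose simple terms $\vec g$ that define $\vec\delta$. For each subexpression $E$, choose a simple term $g_E$ that defines $E_X(\vec\delta)$. We prove $\vdash g_E\leq_KE(\vec g)$ by induction on $E$.
\begin{itemize}
\item If $E$ is a variable or a parameter, the formula is simple and true on $X$, so Lemma~\ref{lem:simple} applies.
\item If $E=\LL E'$, then $\vdash g_E\leq_K\LL g_{E'}$ by Lemma~\ref{lem:onestep}. The induction hypothesis, N and B2 give $\vdash\LL g_{E'}\leq_K\LL E'(\vec g)$.
\item Otherwise $E=o(E_1,\dots)$ for a non-modal operation $o$. The formula $g_E\leq_Ko(g_{E_1},\dots)$ is simple and true on $X$, hence derivable. By B0, $o$ is monotone with respect to $\leq_K$, so the induction hypothesis applies.
\end{itemize}
Since $\vec F_X(\vec\delta)=\vec\delta$, the terms $g_j$ and $g_{F_j}$ define the same function on $X$. Hence $\vdash g_j\leq_KF_j(\vec g)$ for all $j$, and rule I gives $\vdash g_i\leq_K\nu_i\vec F$. This formula is simple, so $\delta_i(x)\leq x(\nu_i\vec F)$ for all $x\in X$. Lemma~\ref{lem:half} gives equality.

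For a system $\vec G$, the same induction proves $\vdash E(\vec g)\leq_Kg_E$ from the second half of Lemma~\ref{lem:onestep}, and we finish with rule I$'$.
\end{proof}

\begin{thm}[Completeness]\label{thm:complete}
For every formula $\varphi$ of $\Ls$, $\models\varphi$ if and only if $\vdash\varphi$.
\end{thm}
\begin{proof}
One direction is Theorem~\ref{thm:sound}. If $\not\vdash\varphi$, carry out the construction for $\rho=\neg\varphi$. By Lemma~\ref{lem:simple}, some $x\in X$ has $x\Vdash\rho$. By Lemmas~\ref{lem:coherent} and~\ref{lem:truth}, $\cM_X,x\models\neg\varphi$.
\end{proof}

\subsection{Strong Completeness}

We now treat $\Lb$ and $\Ls$ together. For $\Lb$, \emph{theorem} means a formula derivable in the system of \cite[Table~1]{HLMP18}. By the soundness and completeness theorems of that paper, these are exactly the valid formulae of $\Lb$. For $\Ls$ the same holds by Theorem~\ref{thm:complete}. We use nothing else about the finitary systems.

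In the following rules $\Theta\mathbin/\vartheta$, the set $\Theta$ contains the premises and $q$ ranges over $\Qp$. For $\Lb$ we take C1--C3, and for $\Ls$ we take all of them.
\begin{center}
\begin{tabular}{ll}
(C1) & $\{L_q\varphi\mid q<r\}\mathbin/L_r\varphi$, \quad if $r>0$\\
(C2) & $\{M_q\varphi\mid q>r\}\mathbin/M_r\varphi$\\
(C3) & $\{L_q\varphi\mid q\geq0\}\mathbin/\bot$\\
(C4) & $\{f\leq_kg+q\mid q>0\}\mathbin/f\leq_kg$\\
(C5) & $\{g\leq_kF_i^n\mid n\in\mathbb N\}\mathbin/g\leq_k\nu_i\vec F$\\
(C5$'$) & $\{G_i^n\leq_kg\mid n\in\mathbb N\}\mathbin/\mu_i\vec G\leq_kg$
\end{tabular}
\end{center}
Rules C1 and C2 are those suggested in \cite{HLMP18}, except that the condition in C2 is printed there as $q<r$.

\begin{defi}
\emph{Contexts} are given by $C::={\cdot}\mid\psi\to C\mid\blacksquare C$, where $\blacksquare$ is a box. A \emph{theory} is a set that contains all theorems and is closed under MP and under $\{C[\psi]\mid\psi\in\Theta\}\mathbin/C[\vartheta]$, for every context $C$ and every rule $\Theta\mathbin/\vartheta$ above. We write $\Phi\vdash_\omega\varphi$ if $\varphi$ lies in the least theory containing $\Phi$. A theory is \emph{saturated} if it is a maximal consistent set.
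\end{defi}

The following is the standard Lindenbaum lemma for such systems \cite{Gol93,Seg94}. It uses the fact that there are only countably many formulae and rule instances.

\begin{lem}\label{lem:lindenbaum}
If $T$ is a theory and $\varphi\notin T$, then some saturated theory contains $T\cup\{\neg\varphi\}$.
\end{lem}
\begin{proof}
Enumerate all formulae and all instances of the rules in contexts. Starting with $\psi_0=\neg\varphi$, we construct formulae $\psi_n$ with $\neg\psi_n\notin T$. To treat a formula $\chi$, let $\psi_{n+1}$ be $\psi_n\land\chi$ or $\psi_n\land\neg\chi$, choosing one whose negation is not in $T$. To treat an instance $\Theta\mathbin/\vartheta$, let $\psi_{n+1}=\psi_n\land\vartheta$ if its negation is not in $T$. Otherwise $(\psi_n\to\vartheta)\notin T$. Since $T$ is closed under the instance prefixed by $\psi_n\to{\cdot}$, some $\chi\in\Theta$ has $(\psi_n\to\chi)\notin T$, and we let $\psi_{n+1}=\psi_n\land\neg\chi$.

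The set $\{\chi\mid(\psi_n\to\chi)\in T\text{ for some }n\}$ is maximal consistent and contains $T\cup\{\neg\varphi\}$. For each instance it contains the conclusion or omits a premise, so it is a theory.
\end{proof}

The model $\cM_\omega$ has the saturated theories as states, each labeled by the atomic propositions it contains. For a real $w\geq0$, we put $\Gamma\xrightarrow{w}\Delta$ if for all $\psi\in\Delta$ and $r\in\Qp$,
\[
\Diamond\psi\in\Gamma,\qquad L_r\psi\in\Gamma\implies r\leq w,\qquad M_r\psi\in\Gamma\implies w\leq r .
\]

\begin{lem}\label{lem:exist}
A saturated theory $\Gamma$ contains $\Diamond\varphi$, $\Diamond_{<r}\varphi$ or $\Diamond_{>r}\varphi$ if and only if there is a transition $\Gamma\xrightarrow{w}\Delta$ with $\varphi\in\Delta$ and, respectively, $w$ arbitrary, $w<r$ or $w>r$.
\end{lem}
\begin{proof}
The implications from right to left follow from the definition. For the converse, call a saturated $\Delta$ a \emph{neighbor} if $\Diamond\psi\in\Gamma$ for all $\psi\in\Delta$. For a neighbor, define two elements of $[0,\infty]$ by
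\[
l(\Delta)=\sup\{r\mid L_r\psi\in\Gamma,\ \psi\in\Delta\},\qquad
u(\Delta)=\inf\{r\mid M_r\psi\in\Gamma,\ \psi\in\Delta\}.
\]
For $q<r$ the formula $L_r\psi\land M_q\psi'\land\Diamond(\psi\land\psi')$ is unsatisfiable, so $l(\Delta)\leq u(\Delta)$. The weights from $\Gamma$ to $\Delta$ are the reals in $[l(\Delta),u(\Delta)]$. There are none if $l(\Delta)=\infty$.

For each box $\blacksquare$, the set $\{\psi\mid\blacksquare\psi\in\Gamma\}$ is a theory, because boxes are normal and may occur in contexts. So if $\Diamond_{<q}\varphi\in\Gamma$, Lemma~\ref{lem:lindenbaum} gives a saturated $\Delta\ni\varphi$ such that $\Diamond_{<q}\psi\in\Gamma$ for all $\psi\in\Delta$. This is a neighbor with $l(\Delta)\leq q$. Likewise, $\Diamond_{>q}\varphi\in\Gamma$ gives a neighbor $\Delta\ni\varphi$ with $u(\Delta)\geq q$.

If $\Diamond\varphi\in\Gamma$, then C3 gives some $q$ with $\Diamond_{<q}\varphi\in\Gamma$. If $\Diamond_{<r}\varphi\in\Gamma$, then $r>0$ and C1 gives such a $q<r$. In both cases we take the neighbor just found and $w=l(\Delta)$.

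If $\Diamond_{>r}\varphi\in\Gamma$, then C2 gives $q>r$ and a neighbor $\Delta\ni\varphi$ with $u(\Delta)\geq q$. If $l(\Delta)<\infty$, take $w=\max(l(\Delta),q)$. Otherwise $L_{q'}\psi\in\Gamma$ for some $\psi\in\Delta$ and $q'>r$. Since $\Diamond(\psi\land\varphi)\in\Gamma$, the first case gives a transition to a saturated theory containing $\psi\land\varphi$. Its weight is at least $q'$.
\end{proof}

For $\Ls$ we also need to read off the values of terms. Let $\Gamma(f)\in V$ be the supremum of the $r\in\Qp$ with $(r\leq f)\in\Gamma$.

\begin{lem}\label{lem:values}
Let $\Gamma$ be a saturated theory of $\Ls$.
\begin{enumerate}
\item The map $f\mapsto\Gamma(f)$ respects constants, $+r$, $\ominus_kr$, $\sqcap$ and $\sqcup$. Moreover, $\Gamma([\varphi])$ is $\infty$ if $\varphi\in\Gamma$ and $-\infty$ otherwise.
\item $(f\leq_kg)\in\Gamma$ if and only if $\Gamma(f)|_k\leq\Gamma(g)$.
\item $\Gamma(\nu_i\vec F)=\inf_n\Gamma(F_i^n)$ and $\Gamma(\mu_i\vec G)=\sup_n\Gamma(G_i^n)$.
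\item $\Gamma(\LL f)$ and $\Gamma(\MM f)$ are the infimum and supremum of $\{w+\Delta(f)\mid\Gamma\xrightarrow{w}\Delta\}$.
\end{enumerate}
\end{lem}
\begin{proof}
By Theorem~\ref{thm:complete}, every finite subset of $\Gamma$ is satisfiable. So there are states $s_0,s_1,\dots$ of WTSs such that each member of $\Gamma$ holds at almost all $s_m$. By maximality, a formula that holds at infinitely many $s_m$ belongs to $\Gamma$. Hence $\sat f(s_m)$ converges to $\Gamma(f)$ in $V$, where $-\infty$ is an isolated point. Part (1) follows by continuity.

The forward implication of (2) follows by taking limits. Conversely, if $\Gamma(f)|_k\leq\Gamma(g)$, then for each $q>0$ the formula $f\leq_kg+q$ holds at almost all $s_m$, and C4 applies.

In (3), limits give $\Gamma(\nu_i\vec F)\leq\Gamma(F_i^n)$ and $\Gamma(G_i^n)\leq\Gamma(\mu_i\vec G)$. Let $c\in\Qp\cup\{-\infty\}$. If $c\leq\Gamma(F_i^n)$ for all $n$, then (2) and C5, used for every $k$, give $c\leq\Gamma(\nu_i\vec F)$. If $\Gamma(G_i^n)\leq c$ for all $n$, then (2) and C5$'$ give $\Gamma(\mu_i\vec G)\leq c$.

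For (4), let $\lambda$ be the infimum in question. We use Lemma~\ref{lem:exist} and (2) throughout. Since $(\LL f<0)\leftrightarrow\Diamond(f<0)$ is valid, $\Gamma(\LL f)=-\infty$ if and only if $\lambda=-\infty$. Assume that neither holds. If $\Gamma\xrightarrow{w}\Delta$, and $q>w$ and $q'>\Delta(f)$ are rational, then $\Gamma$ contains $\Diamond_{<q}(f<q')$ and hence its consequence $\LL f<q+q'$. So $\Gamma(\LL f)\leq\lambda$.

For the converse we may assume $\Gamma(\LL f)<\infty$. For large $m$, choose $s_m\xrightarrow{w_m}t_m$ so that $w_m+\sat f(t_m)$ converges to $\Gamma(\LL f)$. Along a subsequence, $w_m$ and $\sat f(t_m)$ converge to some $w$ and $v$ with $w+v=\Gamma(\LL f)$. For rationals $q>w$ and $q'>v$, the formula $\Diamond_{<q}(f<q')$ holds at infinitely many $s_m$. It therefore lies in $\Gamma$, so $\lambda\leq q+q'$. Hence $\lambda\leq\Gamma(\LL f)$.

For $\MM f$, the validity of $(0\leq\MM f)\leftrightarrow\Diamond(0\leq f)$ settles the value $-\infty$. Otherwise we repeat the two arguments with the inequalities reversed, with limits $w,v\in[0,\infty]$, and with the formulae $\Diamond_{>q}(q'<f)$. Here $\Diamond_{>q}$ is read as $\Diamond$ if $q<0$, and $q'<f$ is read as $0\leq f$ if $q'<0$.
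\end{proof}

\begin{thm}[Strong completeness]\label{thm:strong}
In each of $\Lb$ and $\Ls$, for every set of formulae $\Phi$ and every formula $\varphi$,
\[
\Phi\models\varphi\quad\text{if and only if}\quad\Phi\vdash_\omega\varphi .
\]
\end{thm}
\begin{proof}
Each rule preserves truth at every state. For C3 this is because weights are finite, and for C5 and C5$'$ it is Lemma~\ref{lem:approx}(1). The property is inherited under contexts, since each box quantifies universally over a set of successors. This proves soundness.

If $\Phi\not\vdash_\omega\varphi$, then by Lemma~\ref{lem:lindenbaum} some saturated theory contains $\Phi\cup\{\neg\varphi\}$. It remains to show that $\cM_\omega,\Gamma\models\psi$ if and only if $\psi\in\Gamma$. For $\Lb$ this follows by induction from Lemma~\ref{lem:exist}, because $L_r\psi$ is equivalent to $\Diamond\psi\land\neg\Diamond_{<r}\psi$ and $M_r\psi$ to $\Diamond\psi\land\neg\Diamond_{>r}\psi$.

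For $\Ls$ we prove at the same time that $\sat f(\Gamma)=\Gamma(f)$. Parts (1), (2) and (4) of Lemma~\ref{lem:values} handle all constructs other than fixed points. For a fixed point, the same parts carry the claim from the parameters to each approximant. Part (3) and Lemma~\ref{lem:approx}(1) then carry it to the limit.
\end{proof}

The two ingredients that go beyond the suggestion of \cite{HLMP18} are both needed.

\begin{prop}
The system for $\Lb$ is not strongly complete if C3 is omitted. It is also not strongly complete if contexts may contain at most $d$ boxes, for any fixed $d$.
\end{prop}
\begin{proof}
For the second claim, take a chain $s_0\to s_1\to\dots\to s_{d+2}$ with empty labels, in which the last weight is $1-1/n$ and all others are $0$. A formula compares the last weight with only finitely many rationals, so its truth at $s_i$ is eventually constant in $n$. Let $T_i$ be the maximal consistent set of formulae that are eventually true at $s_i$.

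Let $i\leq d$. Then $L_q\varphi\in T_i$ iff $q=0$ and $\varphi\in T_{i+1}$, while $M_q\varphi\in T_i$ iff $\varphi\in T_{i+1}$. So $T_i$ is closed under C1--C3. For each box $\blacksquare$, the set $\{\psi\mid\blacksquare\psi\in T_i\}$ is either $T_{i+1}$ or the set of all formulae. By induction on contexts, $T_i$ is closed under the rules in contexts with at most $d-i$ boxes. Thus $T_0$ does not derive $\bot$ in the restricted system. But it is unsatisfiable, as it contains $\neg\Box^{d+1}L_1\top$ and $\Box^{d+1}L_q\top$ for every $q<1$.

For the first claim, use instead a single transition $s_0\xrightarrow{n}s_1$. Now $T_1$ is the set of formulae true at an actual state, so it is closed under all rules. We have $L_q\varphi\in T_0$ iff $\varphi\in T_1$, and no $M_q\varphi$ lies in $T_0$. As before, $T_0$ is closed under C1 and C2 in all contexts. But it contains every $L_q\top$, so it is unsatisfiable.
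\end{proof}

\section{Satisfiability}

The model $\cM_X$ has a finite description in terms of regions. We use it to decide satisfiability by elimination, in the style of Pratt \cite{Pra79}.

\begin{thm}
Satisfiability for $\Ls$ is \textsc{ExpTime}-complete, with numbers written in binary.
\end{thm}
\begin{proof}
The logic contains basic modal logic with $\Box^*$, which is \textsc{ExpTime}-hard \cite{FL79}, \cite[Section~6.8]{BRV01}. For the upper bound, let $\rho$ be given and use the notation of Section~\ref{sec:complete}. Starting from $Y_0$, define the unions of regions
\[
Y_{n+1}=\{y\in Y_n\mid b^{Y_n}(y)=y(b)\text{ for all }b\in\cB\}.
\]

We claim that $X\subseteq Y_n$ for all $n$. Suppose $X\subseteq Y\subseteq Y_0$. Then $\cM_Y$ contains all transitions of $\cM_X$. So on $X$ we have $b^Y\leq b^X$ if $b$ has the form $\LL f$ or $\nu_i\vec F$, and $b^Y\geq b^X$ otherwise; for fixed points this follows by induction on the iterates. Lemmas~\ref{lem:half} and~\ref{lem:truth} now give $b^Y(x)=x(b)$ for all $x\in X$, which proves the claim.

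The sequence therefore stabilizes at a coherent set $Y\supseteq X$. If some point of $Y$ makes $\rho$ true, then $\rho$ is satisfiable by Lemma~\ref{lem:coherent}. Conversely, a satisfiable $\rho$ is consistent, so it is true at a point of $X$.

It remains to bound the time. After scaling, $K$ has polynomially many bits, and $|\cB|$ is polynomial in the size of $\rho$. So there are exponentially many regions. Each is described by polynomially many linear constraints, and contains a point whose finite values are multiples of $1/(|\cB|+1)$. By the proof of Lemma~\ref{lem:definable}, an equivariant function is determined by its values at these sample points. On each region it is a constant or has the form $y(b)+n$ with $n\in\mathbb Z$. We store it as a table of such forms.

Non-modal operations are evaluated at the sample points. To compute $\LL_Yh$ or $\MM_Yh$ at a sample point $x$, consider each region $B\subseteq Y$. By \eqref{eq:edge}, the pairs $(w,y)$ with $y\in B$ and $x\xrightarrow{w}y$ are the solutions of a system of strict and non-strict linear inequalities of polynomial size. Linear programming decides whether there is a solution, and finds the infimum and supremum of $w+h(y)$. The iterates that define $(\nu\vec F)^Y$ and $(\mu\vec G)^Y$ are monotone and have only exponentially many possible values at each sample point. So they stabilize after exponentially many steps. Finally, there are at most as many elimination rounds as regions.
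\end{proof}

Finite horizons are what keep the number of regions finite. We now show that they cannot be dispensed with.

\begin{thm}
If $\Ls$ is extended with exact comparisons $f\leq_\infty g$, then validity is $\Pi^1_1$-hard. In particular, the valid formulae are not recursively enumerable.
\end{thm}
\begin{proof}
It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine, started in location $\ell_0$ with both counters zero, has a run that visits $\ell_0$ infinitely often \cite{AH94}. We write each instruction $\iota$ as a move from a location $\ell$ to a location $\ell'$, guarded by tests of the counters for being zero or positive, that adds $\delta_i\in\{-1,0,1\}$ to counter $i$. A decrement is guarded by a test for positivity.

Use one atomic proposition for each location, let $a$ be their disjunction, and let $p_1,p_2$ be two further propositions. Counter $i$ is represented by the term $c_i=\MM(0\sqcap[p_i])$. Let $\varphi_\iota$ be the conjunction of $\ell$, the tests of $\iota$, $M_0a$, $\Box(a\to\ell')$, and, for $i=1,2$, the two comparisons
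\[
\MM\bigl((c_i+1)\sqcap[a]\bigr)\ \leq_\infty\ c_i+(1+\delta_i)\ \leq_\infty\ \LL\bigl((c_i+1)\sqcup[\neg a]\bigr).
\]
Suppose $\varphi_\iota$ holds at a state whose counter values are natural numbers. Then there is a transition to $a$, and all such transitions have weight $0$. Each of their targets satisfies $\ell'$ and has the counter values prescribed by $\iota$. Let $\eta$ say that exactly one location holds, and consider
\[
\ell_0\land\bigwedge_{i=1,2}(0\leq c_i\land c_i\leq0)\land
\Box^*\Bigl(a\to\eta\land\bigvee_\iota\varphi_\iota\land\Diamond\EU a{\ell_0}\Bigr).
\]
Any model of this formula has an infinite path of $a$-states that visits $\ell_0$ infinitely often, and this path is a run of the machine. Conversely, given such a run, connect its configurations in a chain by transitions of weight $0$, and label them by their locations. From each configuration add, for $i=1,2$, a transition whose weight is the value of counter $i$ to a terminal state labeled only $p_i$. The result is a model. So satisfiability is $\Sigma^1_1$-hard.
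\end{proof}

\section{Concluding Remarks}

We have made the axiomatization of \cite{HLMP18} strongly complete. We have also extended the logic with accumulated bounds, and shown that the extension has both a finitary weakly complete and an infinitary strongly complete axiomatization. Its satisfiability problem is \textsc{ExpTime}-complete, and comparisons without horizons would rule out any effective axiomatization.

Several questions remain. We do not treat least fixed points that recur through $\LL$, greatest fixed points that recur through $\MM$, or alternation. In particular, we have no operator saying that every path eventually reaches a goal. We also do not treat negative weights, for which Lemma~\ref{lem:ops}(2) fails. Finally, our derivations use comparisons between terms even when the formula being proved only bounds until properties by constants. It would be interesting to axiomatize that fragment within its own language.

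\end{document}
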